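# Accelerated Error Compensated SGD without Convexity or Local Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified theorem of Gorbunov, Kovalev, Makarenko and Richtárik covers error compensated SGD for smooth, strongly quasi-convex objectives. It charges at least $\kappa/\delta$ iterations for a $\delta$-contractive compressor and $\tau\kappa$ for a delay $\tau$, and it needs bounds on the vectors of the individual workers. We remove all of these local assumptions and accelerate the rate. For $n$ workers, compression and delay together cost our method $O\big((\tau+\delta^{-1}\log 2n)\sqrt\kappa\,\log(1/\varepsilon)\big)$ iterations. The other terms of the bound involve neither $\delta$ nor $\tau$, and the objective need not be convex. We prove that this cost, including the factor $\log n$, is optimal among all randomized methods. The method compresses residues modulo a common number, which makes any contractive compressor act on the average of the workers' vectors. Methods that only form linear combinations provably lose a factor $\log\kappa$, even with two workers and benign local constants. For convex finite sums we combine this communication cost with the gradient complexity of uncompressed Katyusha.

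## 1 Introduction

A server and $n$ workers wish to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$
Only worker $i$ can estimate $\nabla f_i$. The function $f_i$ may be an expectation, or a finite sum
$$f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x).\tag{2}$$

**Communication model.** In one *iteration* the server makes an uncompressed broadcast. Each worker then calls its gradient estimator at most once, at the broadcast point, and sends at most one message $\mathcal C(u)$. The compressor uses fresh randomness in each iteration and satisfies, for some $\delta\in(0,1]$,
$$\mathbf E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2\qquad\text{for all }u\in\mathbb R^d.\tag{3}$$
A message sent in iteration $k$ is available to the server from iteration $k+1+\tau$. The workers send nothing else, not even scalars.

**The unified theorem.** Gorbunov et al. [1] describe a gradient estimator by two groups of inequalities. The *global* ones concern the average of the workers' vectors. The *local* ones bound the size and variance of the individual vectors. For $L$-smooth, $\mu$-strongly quasi-convex $f$ and $\kappa=L/\mu$, their Theorem 3.1 (applied to compression in their Theorem G.1) gives the complexity
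$$\widetilde O\bigg(\frac1\rho+\frac{\mathcal A}{\mu}+\frac{\mathcal D}{\mu\varepsilon}+\frac{\sqrt\kappa}{\delta}\sqrt{\frac{A_{\rm loc}}{\mu}+\frac{D_{\rm loc}}{\mu\varepsilon}}\bigg).\tag{4}$$
The global constants $\rho,\mathcal A,\mathcal D$ are defined in (9) below. The local constants $A_{\rm loc},D_{\rm loc}$ collect local smoothness, local noise and heterogeneity, and $A_{\rm loc}\ge L$ in every example of [1]. For delays, the same theorem gives a term $\tau\kappa$.

**Later work on error compensation.** EF21 [3] and EControl [4] dispense with the second, unbiased compressor used in [1], and [5] gives tight rates for standard error feedback methods. These rates are not accelerated. Acceleration was obtained by ECLK [6], by Catalyst [7], by NEOLITHIC [8] and by ADEF [9]. All four need convexity, together with smoothness conditions on the local functions. NEOLITHIC matches, up to logarithms, the lower bound $\Omega(\delta^{-1}\sqrt\kappa\log(1/\varepsilon))$ that [8] proves for zero-respecting methods. For *linear* compressors shared by all workers, heterogeneity is known to be harmless [10].

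**Acceleration without convexity.** Strong quasi-convexity is also called strong star-convexity. Without compression it permits acceleration [11, 13], and there are extensions to stochastic gradients, finite sums and networks [14, 15, 16]. We know of no earlier accelerated result for this class under (3).

## 2 Summary of Contributions

Throughout,
$$H=\tau+\frac{\ln(2n)}{\delta}.$$

**⋄ An accelerated unified theorem.** Theorem 3.1 replaces the last term of (4), and the delay term $\tau\kappa$, by $H\sqrt\kappa$. It handles compression and delay together, bounds the last iterate, and also covers $\mu=0$.

**⋄ No local assumptions.** Only the global inequalities are used. The $f_i$ need not be smooth, convex or similar, and the local vectors need not have finite variance. In particular, linear convergence requires no DIANA-type shifts.

**⋄ Optimality.** No method improves on $H\sqrt\kappa\log(1/\varepsilon)$ under these assumptions (Theorem 4.1). The usual error feedback methods cannot attain this rate even when $n=2$, $A_{\rm loc}=O(L)$ and $D_{\rm loc}=0$ (Theorem 4.2).

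**⋄ Faster variance reduction.** For the finite-sum problem of [1], we remove the coupling between $m$ and $\delta$ found in earlier accelerated bounds. See Table 1.

*Table 1. Iteration complexity for $\mu>0$, $\tau=0$ and $\delta\le1/2$. Factors $\log(1/\varepsilon)$ are omitted, and local smoothness constants are set to $L$ wherever they are needed. Here $\omega$ is the variance parameter of an additional unbiased compressor. ECLK also sends some uncompressed vectors.*

| Gradients | Method | Convexity needed | Smooth $f_i$ needed | Complexity |
|---|---|---|---|---|
| exact | EF21 [3] | no | yes | $\kappa/\delta$ |
| variance $\sigma^2$ | NEOLITHIC [8] | yes | yes | $\widetilde O\big(\frac{\sqrt\kappa}{\delta}+\frac{\sigma^2}{n\mu\varepsilon}\big)$ |
| variance $\sigma^2$ | **Corollary C.1** | no | no | $H\sqrt\kappa+\frac{\sigma^2}{n\mu\varepsilon}$ |
| finite sum | EC-LSVRG-DIANA [1] | yes | yes | $\omega+m+\kappa/\delta$ |
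| finite sum | ECLK [6], $p=1/m$ | yes | yes | $m+\sqrt{m\kappa}/\delta$ |
| finite sum | EC-SDCA + Catalyst [7] | yes | yes | $\widetilde O\big(m+\sqrt{m\kappa/\delta}+\sqrt\kappa/\delta\big)$ |
| finite sum | **Corollary C.2** | yes | yes | $m+\sqrt{m\kappa/n}+H\sqrt\kappa$ |

**⋄ Origin of the tools.** Several ingredients come from earlier work.

- Decoding a sum from residues goes back to Körner and Marton [17]. The closest relative of our averaging procedure is [18], which combines random rotation, modular wrapping and scale estimation for secure aggregation. Modular quantizers for vectors that are *close to each other* appear in [19, 20].
- Repeated compression of a residual is used in [8].
- The random extrapolation is a form of continuized acceleration [12], applied to star-convex functions in [13].
- The reference point is that of loopless Katyusha [21, 22]. Virtual iterates are used as in [1, 2, 6, 9].
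- The lower bounds use Nesterov's chain [23], with the dead zones and random embedding of [24]. That delay limits progress along a chain is known from [25].

**⋄ Scope.** The theorem concerns a new method, and does not improve the analysis of the methods in [1]. The method needs the problem constants and randomness broadcast by the server. Its numerical constants are large, and we make no claim about practical performance. When $A_{\rm loc}=O(L)$, $D_{\rm loc}=0$ and $\kappa\ll\log^2n$, bound (4) is smaller than ours. We do not claim that $\log n$ is necessary on subclasses such as convex finite sums.

## 3 Main Result

We keep the assumptions that [1] places on $f$. Let $x^*$ be a minimizer, and write $\Delta(x)=f(x)-f(x^*)$ and $D_f(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle$.

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz. For some $\mu\in[0,L]$ and all $x$,
$$f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\frac\mu2\|x-x^*\|^2.\tag{5}$$

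Number the calls of the estimator by $k=0,1,\dots$. In call $k$ the server supplies a point $y_k$ and a reference point $w_k$, both chosen from the past. Worker $i$ obtains a vector $g_{i,k}$. Put $g_k=\frac1n\sum_ig_{i,k}$.

**Assumption 3.2.** Given the past, $g_k$ has mean $\nabla f(y_k)$. There are nonnegative constants $A',B_1',B_2',C_1,C_2,G,D_1',D_2,\mathcal L$, rates $\rho_1,\rho_2\in(0,1]$, and random sequences $\sigma_{1,k},\sigma_{2,k}$ with deterministic initial values, such that
$$\mathbf E\|g_k-\nabla f(y_k)\|^2\le\mathbf E\big[2A'\Delta(y_k)+B_1'\sigma_{1,k}^2+B_2'\sigma_{2,k}^2+D_1'+2\mathcal LD_f(w_k,y_k)\big],\tag{6}$$
$$\mathbf E\sigma_{1,k+1}^2\le\mathbf E\big[(1-\rho_1)\sigma_{1,k}^2+2C_1\Delta(y_k)+G\rho_1\sigma_{2,k}^2+D_2\big],\tag{7}$$
$$\mathbf E\sigma_{2,k+1}^2\le\mathbf E\big[(1-\rho_2)\sigma_{2,k}^2+2C_2\Delta(y_k)\big].\tag{8}$$
We allow $\mathcal L>0$ only if $f$ is convex.

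For $\mathcal L=0$ these are the global inequalities of [1], with the second moment in (6) weakened to the variance. The optional term with $\mathcal L$ is used for finite sums. Neither the local inequalities of [1, Assumption 3.3] nor the error inequality of [1, Assumption 3.4] is assumed. Define
$$\rho=\min\{\rho_1,\rho_2\},\qquad\mathcal A=A'+\frac{B_1'C_1}{\rho_1}+\frac{(B_2'+GB_1')C_2}{\rho_2},\qquad\mathcal D=D_1'+\frac{B_1'D_2}{\rho_1},\tag{9}$$
$$S_k=\frac{2B_1'}{\rho_1}\mathbf E\sigma_{1,k}^2+\frac{2(B_2'+2GB_1')}{\rho_2}\mathbf E\sigma_{2,k}^2.$$
Up to absolute factors, $\mathcal A$ and $\mathcal D$ are the combinations in [1, Theorem 3.1]. (The constant $M_2$ is printed there with $G$, where its proof uses $GB_1'$.)

**Averaging through residues.** Near the solution the average of the workers' vectors is small, although the individual vectors may be huge. A small sum is determined by the residues of its terms, and the residues are small too. For $s>0$, let $[u]_s\in[-s/2,s/2)^d$ be the coordinatewise residue of $u$ modulo $s$. Put $M=\lceil\delta^{-1}\ln(10^{10}n^2)\rceil$.

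> **Procedure `ModSum`$(u_1,\dots,u_n;s)$**
> 1. Worker $i$ sets $\zeta_i=[u_i/n]_s$.
> 2. Worker $i$ repeats $M$ times: send $c=\mathcal C(\zeta_i)$ and replace $\zeta_i$ by $\zeta_i-c$.
> 3. The server returns the residue modulo $s$ of the sum of all messages.

The modulus must match the unknown norm of the average. The next procedure finds it by doubling from a floor $r>0$. Here $\mathbf e_1$ is the first basis vector.

> **Procedure `ModAvg`$(a_1,\dots,a_n;r)$**
> 1. For $j=1,2,\dots$, set $s_j=2^jr$ and run $256j$ independent tests. A test draws $\phi\sim\mathcal N(0,I_d)$, calls `ModSum` on the vectors $\langle\phi,a_i\rangle\mathbf e_1$ with modulus $2\pi s_j$, and records $\cos(o/s_j)$, where $o$ is the first coordinate of the output. Stop at the first $j$ whose records average at least $1/2$, and set $s=s_j$.
> 2. Draw a uniformly random orthogonal matrix $P$. Return $v=P^\top\,\texttt{ModSum}(Pa_1,\dots,Pa_n;\,500s/\sqrt d)$.

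**Lemma 3.1.** Let $a_1,\dots,a_n$ be arbitrary vectors with average $a$. The output of `ModAvg` satisfies
$$\mathbf E\|v-a\|^2\le\tfrac1{50}\big(\|a\|^2+r^2\big).$$
The procedure takes $O\big(H(1+\|a\|^2/r^2)\big)$ iterations in expectation.

**The method.** Fix $R\ge\|x^0-x^*\|$ and $\varepsilon_0\ge2LR^2+2S_0/L$. If $\mathcal L>0$, choose $\beta\in(0,1]$. Otherwise set $\beta=0$ and read $\mathcal L/\beta$ as $0$. Define the deterministic sequences
$$\nu_t=\begin{cases}\mu,&\mu>0,\\ \min\{L,\varepsilon_t/(12R^2)\},&\mu=0,\end{cases}\qquad\theta_t=\frac12\sqrt{\frac{\nu_t}{L}},\qquad\eta_t=\frac{\theta_t}4,\qquad\varepsilon_{t+1}=\frac{1+\eta_t/2}{1+\eta_t}\,\varepsilon_t,$$
$$\gamma_t=\frac{\theta_t}{\nu_t},\qquad r_t^2=\frac{\gamma_t\varepsilon_t}8,\qquad p_t=\frac{\beta+\eta_t}{1+\eta_t},\qquad b_t=1+\frac{2\theta_t}\rho+\frac{128\mathcal A}{L\theta_t}+\frac{384\mathcal D}{L\theta_t\varepsilon_t}+\frac{8\mathcal L}{L\beta}.$$

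> **Algorithm 1 (`Mod-EC`).** Start from $z^0=w^0=x^0$ and $e_i^0=0$. For $t=0,1,\dots$:
> 1. Draw $\chi_t\sim\mathrm{Exp}(1)$. Set $u^t=\frac{\theta_tz^t+\beta w^t}{\theta_t+\beta}$ and $y^t=u^t+e^{-(\theta_t+\beta)\chi_t}(x^t-u^t)$.
> 2. Worker $i$ averages $\lceil b_t\rceil$ calls at $(y^t,w^t)$ into $g_i^t$, and sets $a_i^t=e_i^t+\gamma_tg_i^t$.
> 3. Compute and broadcast $v^t=\texttt{ModAvg}(a_1^t,\dots,a_n^t;r_t)$.
> 4. Let $c^t=y^t$ if $\mu>0$, and $c^t=x^0$ if $\mu=0$. Update
> $$e_i^{t+1}=\frac{e_i^t+\gamma_tg_i^t-v^t}{1+\theta_t},\qquad z^{t+1}=\frac{z^t-v^t+\theta_tc^t}{1+\theta_t},\qquad x^{t+1}=y^t-\frac{v^t}{L\gamma_t}.$$
> 5. Set $w^{t+1}=y^t$ with probability $p_t$, and $w^{t+1}=w^t$ otherwise.

Every worker subtracts the same vector $v^t$. The individual errors $e_i^t$ may therefore be large, but only their average enters the analysis.

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold and let $0<\varepsilon\le LR^2$. Put $\Lambda=\ln(\varepsilon_0/\varepsilon)$, and let $T$ be the first index with $\varepsilon_T\le\varepsilon$. Then
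$$\mathbf E\big[f(x^T)-f(x^*)\big]\le\varepsilon.$$
If $\mu>0$, the expected number of iterations used to produce $x^T$ is
$$O\bigg(\Big(\frac1\rho+\frac{\mathcal A}\mu+\Big(H+\frac{\mathcal L}{\beta L}\Big)\sqrt\kappa\Big)\Lambda+\frac{\mathcal D}{\mu\varepsilon}\bigg).\tag{10}$$
If $\mu=0$, it is
$$O\bigg(\Big(\frac1\rho+\frac{\mathcal A}L\Big)\Lambda+\Big(H+\frac{\mathcal L}{\beta L}\Big)\Big(\Lambda+\sqrt{\frac{LR^2}\varepsilon}\Big)+\frac{\mathcal AR^2}\varepsilon+\frac{\mathcal DR^2}{\varepsilon^2}\bigg).\tag{11}$$
The hidden constants are absolute. Communication accounts only for the terms containing $H$. The number of estimator calls obeys the same bounds with $H$ replaced by $1$.

The proofs are in Appendix A. Special cases are worked out in Appendix C.

## 4 Lower Bounds

In this section a method learns about the problem only through the estimator. It starts at $x^0=0$, and after $K$ iterations the server outputs a point $y_K$. Both theorems hold with suitable absolute constants $c,C>0$.

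The first theorem allows the server and the workers to use arbitrary measurable randomized rules.

**Theorem 4.1.** Let $n\ge2$, $\delta\le1/2$, $\tau\ge0$, $\kappa\ge C$ and $K\ge1$. There are a dimension $d$ and a compressor satisfying (3), independent across workers, with the following property. For every method there are an $L$-smooth, $\mu$-strongly convex $f$ and an estimator with $g_k=\nabla f(y_k)$ such that, with probability at least $1/4$,
$$\Delta(y_K)\ge c\,\mu\|x^0-x^*\|^2\exp\Big(-\frac{CK}{H\sqrt\kappa}\Big)>0.$$

The theorem also applies to random running times. A method with expected error $\varepsilon$ and expected running time $\bar K$ stops within $10\bar K$ iterations, with error at most $10\varepsilon$, with probability at least $4/5$. Hence $\bar K=\Omega\big(H\sqrt\kappa\ln(\mu R^2/\varepsilon)\big)$ for small $\varepsilon$, where $R=\|x^0-x^*\|$. On these instances $\mathcal A=\mathcal D=\mathcal L=0$ and $\rho=1$. The lower bound therefore matches (10) up to an absolute factor once $\varepsilon$ is below a small constant times $\mu R^2/\kappa$.

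The second theorem shows that some nonlinear operation is needed. Call a method a *span method* if:

- its query points and its output lie in the span of the messages sent so far;
- each vector that a worker compresses lies in the span of those messages and of that worker's estimator outputs.

EC-SGD, EF21, EControl, NEOLITHIC and ADEF are span methods when started from zero and run without uncompressed messages.

**Theorem 4.2.** Let $n=2$, $\tau=0$, $\delta\le1/2$, $\kappa\ge C$ and $K\ge1$. There are a deterministic compressor satisfying (3), an $L$-smooth, $\mu$-strongly convex $f$, and a deterministic estimator with
$$\tfrac12\big(g_1(x)+g_2(x)\big)=\nabla f(x),\qquad\tfrac12\big(\|g_1(x)\|^2+\|g_2(x)\|^2\big)\le8L\,\Delta(x),$$
such that every span method satisfies
$$\Delta(y_K)\ge c\,\mu\|x^0-x^*\|^2\exp\Big(-\frac{C\delta K}{\sqrt\kappa\,\ln\kappa}\Big)>0.$$

This instance satisfies [1, Assumption 3.3] with $A=4L$, $A'=L$ and no noise terms. On that class, `Mod-EC` is faster than every span method by a factor of order $\ln\kappa$ as $\varepsilon\to0$.

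## References

[1] E. Gorbunov, D. Kovalev, D. Makarenko, P. Richtárik. Linearly converging error compensated SGD. NeurIPS 2020. arXiv:2010.12292.

[2] S. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

[3] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS 2021.

[4] Y. Gao, R. Islamov, S. Stich. EControl: Fast distributed optimization with compression and error control. ICLR 2024.

[5] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[6] X. Qian, P. Richtárik, T. Zhang. Error compensated distributed SGD can be accelerated. arXiv:2010.00091.

[7] X. Qian, H. Dong, T. Zhang, P. Richtárik. Catalyst acceleration of error compensated methods leads to better communication complexity. arXiv:2301.09893.

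[8] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612. See also arXiv:2206.03665.

[9] Y. Gao, A. Rodomanov, J. Rack, S. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427.

[10] S. Stich. On communication compression for distributed optimization on heterogeneous data. 2020.

[11] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.

[12] M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS 2021.

[13] J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851.

[14] Q. Fu, D. Xu, A. Wilson. Accelerated stochastic optimization methods under quasar-convexity. arXiv:2305.04736.

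[15] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872.

[16] I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, A. Gasnikov. Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597.

[17] J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.

[18] K. Bonawitz, F. Salehi, J. Konečný, B. McMahan, M. Gruteser. Federated learning with autotuned communication-efficient secure aggregation. Asilomar 2019.

[19] Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. ICML 2020.

[20] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR 2021.

[21] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.

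[22] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT 2020.

[23] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

[25] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS 2018.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**One call of `ModSum`.** Suppose the inputs are supported on a common set of $d'$ coordinates and have average $\bar u$. Let $\zeta$ be the sum of the final vectors $\zeta_i$. The messages add up to $\sum_i[u_i/n]_s-\zeta$, so the output is $[\bar u-\zeta]_s$. Applying (3) $M$ times gives
$$\mathbf E\|\zeta\|^2\le n\sum_i\mathbf E\|\zeta_i\|^2\le n^2(1-\delta)^M\frac{d's^2}4\le10^{-10}d's^2.\tag{12}$$
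The call takes $M+\tau=O(H)$ iterations.

**The scale.** A test at level $j$ records $\cos\big((\langle\phi,a\rangle-\langle\zeta,\mathbf e_1\rangle)/s_j\big)$. By (12) with $d'=1$, its mean is within $2\pi\cdot10^{-5}$ of
$$\mathbf E\cos\big(\langle\phi,a\rangle/s_j\big)=\exp\big(-\|a\|^2/(2s_j^2)\big).$$
The mean is thus below $1/4$ if $s_j\le\|a\|/2$, and above $3/4$ if $s_j\ge2\|a\|$. In either case, Hoeffding's inequality shows that the average of $256j$ records falls on the wrong side of $1/2$ with probability at most $e^{-8j}$.

Let $J$ be the stopping level, and let $j_0\ge1$ be the first level with $s_{j_0}\ge2\|a\|$. Then $s_{j_0}^2\le16(\|a\|^2+r^2)$, and $\Pr(J\ge j_0+l)\le e^{-8l}$ for $l\ge1$. Consequently
$$\Pr\big(s\le\tfrac12\|a\|\big)\le\sum_{j\ge1}e^{-8j}\le\frac1{2000},\qquad\mathbf Es^2\le s_{j_0}^2\sum_{l\ge0}4^le^{-8l}\le17(\|a\|^2+r^2).\tag{13}$$
The procedure makes $O(J^2)$ calls of `ModSum`. Since $\mathbf EJ^2=O(j_0^2)=O(4^{j_0})=O(1+\|a\|^2/r^2)$, the bound on the running time follows.

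**The error.** Let $\bar s=500s/\sqrt d$. For real numbers $h$ and $q$ we claim that
$$\big|[h-q]_{\bar s}-h\big|^2\le9q^2+9h^2\,\mathbf 1\{|h|>\bar s/4\}.\tag{14}$$
If $|h-q|<\bar s/2$, the left side equals $q^2$. Otherwise it is at most $(\bar s/2+|h|)^2$. This is at most $9h^2$ when $|h|>\bar s/4$. When $|h|\le\bar s/4$ we have $|q|\ge\bar s/4$, so it is at most $9q^2$. This proves (14).

The coordinates of $Pa$ satisfy $\mathbf E(Pa)_l^4=3\|a\|^4/(d(d+2))$, and $P$ is independent of $s$. Given any $s>\|a\|/2$, it follows that
$$\mathbf E\sum_l(Pa)_l^2\,\mathbf 1\{|(Pa)_l|>\bar s/4\}\le\frac{16}{\bar s^2}\cdot\frac{3\|a\|^4}d\le\frac{192}{500^2}\|a\|^2.$$
For every other $s$ the sum is at most $\|a\|^2$. Now apply (14) to each coordinate of $Pv=[Pa-\zeta]_{\bar s}$, and use (12) and (13):
$$\mathbf E\|v-a\|^2\le9\cdot10^{-10}\cdot500^2\cdot17\,(\|a\|^2+r^2)+9\Big(\frac{192}{500^2}+\frac1{2000}\Big)\|a\|^2\le\frac{\|a\|^2+r^2}{50}.\qquad\blacksquare$$

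### A.2 Two lemmas

Let $g^t,e^t,a^t$ denote averages over the workers. Put $\tilde z^t=z^t-e^t$, and let $S^t$ be the value of $S_k$ at the first call of step $t$. Write
$$X_t=\mathbf E\Delta(x^t),\qquad Y_t=\mathbf E\Delta(y^t),\qquad W_t=\mathbf E\Delta(w^t),$$
$$V_t=\mathbf E\|g^t-\nabla f(y^t)\|^2,\qquad\mathsf B_t=\mathbf ED_f(w^t,y^t).$$
All expectations below are finite, by induction on $t$. The parameters satisfy
$$\theta_t\le\tfrac12,\qquad\eta_t\le\tfrac18,\qquad\nu_t\gamma_t^2=\theta_t\gamma_t=\tfrac1{4L},\qquad\nu_{t+1}\le\nu_t,\qquad b_{t+1}^2\ge\frac{b_t^2}{1+\eta_t}.\tag{15}$$
For the last inequality, note that only the term $2\theta_t/\rho$ of $b_t$ can decrease, and that $\theta_{t+1}^2/\theta_t^2\ge\varepsilon_{t+1}/\varepsilon_t\ge1/(1+\eta_t)$.

**Lemma A.1.** For all $t\ge0$,
$$\frac2LV_t+(1+\eta_t)\frac{2S^{t+1}}{Lb_{t+1}^2}\le\frac{2S^t}{Lb_t^2}+\frac{\theta_t}2Y_t+\beta\mathsf B_t+\frac{\theta_t\varepsilon_t}{24}.$$

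*Proof.* Let $k$ range over the $\hat b=\lceil b_t\rceil$ calls of step $t$. Inequalities (7) and (8) give
$$S_{k+1}+\mathbf E\big[B_1'\sigma_{1,k}^2+B_2'\sigma_{2,k}^2\big]\le\Big(1-\frac\rho2\Big)S_k+q,\tag{16}$$
where
$$q=4\Big(\frac{B_1'C_1}{\rho_1}+\frac{(B_2'+2GB_1')C_2}{\rho_2}\Big)Y_t+\frac{2B_1'D_2}{\rho_1}.$$
In particular $S_k\ge S^{t+1}-\hat bq$ for each such $k$. Since $\rho/2\ge\theta_t/\hat b$, we get $\frac\rho2\sum_kS_k\ge\theta_t(S^{t+1}-\hat bq)$. Summing (16) therefore yields
$$(1+\theta_t)S^{t+1}+\sum_k\mathbf E\big[B_1'\sigma_{1,k}^2+B_2'\sigma_{2,k}^2\big]\le S^t+2\hat bq.$$
The errors of different calls are martingale differences, so $\hat b^2V_t=\sum_k\mathbf E\|g_k-\nabla f(y^t)\|^2$. By (6) and (9),
$$\hat b^2V_t+(1+\theta_t)S^{t+1}\le S^t+\hat b\,\big(16\mathcal AY_t+4\mathcal D+2\mathcal L\mathsf B_t\big).$$
Multiply by $2/(Lb_t^2)$. On the left, use $\hat b\ge b_t$, $(1+\eta_t)^2\le1+\theta_t$ and (15). On the right, $\hat b\le2b_t$ bounds the last term by
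$$\frac{64\mathcal AY_t+16\mathcal D+8\mathcal L\mathsf B_t}{Lb_t}.$$
The definition of $b_t$ completes the proof, since $\mathsf B_t\ge0$ whenever $\mathcal L>0$. $\blacksquare$

The Lyapunov function is
$$\Psi_t=X_t+W_t+\frac{\nu_t}2\mathbf E\|\tilde z^t-x^*\|^2+8\nu_t\mathbf E\|e^t\|^2+\frac{2S^t}{Lb_t^2}.$$
The next lemma shows that its decrease also pays for the running time of `ModAvg`.

**Lemma A.2.** For all $t\ge0$,
$$(1+\eta_t)\Psi_{t+1}+\frac{\theta_t\varepsilon_t}{32}\cdot\frac{\mathbf E\|a^t\|^2}{r_t^2}\le\Psi_t+\frac{\eta_t}2\varepsilon_t.$$

*Proof.* We drop the index $t$ and mark index $t+1$ by a plus. Set
$$\mathsf N=\mathbf E\|\nabla f(y)\|^2,\qquad\mathsf E=\frac{\mathbf E\|e\|^2}{\gamma^2},\qquad\mathsf A=\frac{\mathbf E\|a\|^2}{\gamma^2},\qquad\mathsf Q=\frac{\mathbf E\|a-v\|^2}{\gamma^2}.$$
Also let $Z=\frac\nu2\mathbf E\|\tilde z-x^*\|^2$ and $Z^+=\frac\nu2\mathbf E\|\tilde z^+-x^*\|^2$, both with $\nu=\nu_t$.

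*Extrapolation.* The curve $y(s)=u+e^{-(\theta+\beta)s}(x-u)$ starts at $x$ and has velocity $\theta(z-y(s))+\beta(w-y(s))$. For $\varphi(s)=f(y(s))$ and $\chi\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbf E\varphi(\chi)=\varphi(0)+\mathbf E\varphi'(\chi)$. Hence, with no use of convexity,
$$Y=X+\theta\,\mathbf E\langle\nabla f(y),z-y\rangle+\beta(W-Y-\mathsf B).\tag{17}$$

*Reference point.* The choice of $p$ gives
$$(1+\eta)W^+=(1-\beta)W+(\beta+\eta)Y.\tag{18}$$

*Virtual iterate.* We have $\tilde z^+=(\tilde z-\gamma g+\theta c)/(1+\theta)$. Convexity of the squared norm, unbiasedness and (15) give
$$(1+\theta)Z^+\le Z-\theta\,\mathbf E\langle\nabla f(y),\tilde z-x^*\rangle+\frac{\mathsf N+V}{8L}+\frac{\theta\nu}2\mathbf E\|c-x^*\|^2.\tag{19}$$

*Gradient step.* Smoothness gives
$$f(x^+)\le f(y)-\frac1{2L}\|\nabla f(y)\|^2+\frac1{2L}\Big\|\frac v\gamma-\nabla f(y)\Big\|^2.$$
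Write $v/\gamma-\nabla f(y)=\big(e/\gamma+g-\nabla f(y)\big)-(a-v)/\gamma$. The first bracket has second moment $\mathsf E+V$. Thus $X^+\le Y-\mathsf N/(2L)+(\mathsf E+V+\mathsf Q)/L$. Since $\eta\le1/8$,
$$(1+\eta)X^+\le(1+\eta)Y-\frac{\mathsf N}{2L}+\frac9{8L}(\mathsf E+V+\mathsf Q).\tag{20}$$

*Error.* Since $e^+=(a-v)/(1+\theta)$ and $8\nu\gamma^2=2/L$,
$$(1+\eta)\,8\nu\mathbf E\|e^+\|^2\le8\nu\mathbf E\|e\|^2+\frac2L(\mathsf Q-\mathsf E).\tag{21}$$

*Summation.* The inner products in (17) and (19) add up to $\theta\,\mathbf E\langle\nabla f(y),x^*-y+e\rangle$. By (5) and $\theta\gamma=1/(4L)$, this is at most
$$-\theta Y-\frac{\theta\mu}2\mathbf E\|y-x^*\|^2+\frac{\mathsf N+\mathsf E}{8L}.$$
If $\mu>0$, the middle term cancels the last term of (19). If $\mu=0$, the last term of (19) is at most $\theta\varepsilon_t/24$.

Let $\Phi_t=\Psi_t-2S^t/(Lb_t^2)$. Add (17)–(21), and use $\nu_{t+1}\le\nu$ and $\eta=\theta/4$:
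$$(1+\eta)\Phi_{t+1}\le\Phi_t-\frac\theta2Y-\beta\mathsf B+\frac{\theta\varepsilon_t}{24}+\frac1L\Big(-\frac14\mathsf N-\frac34\mathsf E+\frac54V+\frac{25}8\mathsf Q\Big).$$
From $a=e+\gamma g$ we get $\mathsf A\le2(\mathsf N+\mathsf E)+V$. Lemma 3.1 gives $\mathsf Q\le(\mathsf A+r^2/\gamma^2)/50$. The last bracket is therefore at most
$$-\frac{\mathsf A}{16}+2V+\frac{r^2}{16\gamma^2}.$$
Since $r^2/\gamma^2=L\theta\varepsilon_t/2$, we obtain
$$(1+\eta)\Phi_{t+1}+\frac{\theta\varepsilon_t}{32}\cdot\frac{\mathbf E\|a\|^2}{r^2}\le\Phi_t-\frac\theta2Y-\beta\mathsf B+\frac2LV+\Big(\frac1{24}+\frac1{32}\Big)\theta\varepsilon_t.$$
It remains to add Lemma A.1 and to note that $\frac2{24}+\frac1{32}\le\frac18$. $\blacksquare$

### A.3 Proof of Theorem 3.1

**Accuracy.** Put $\psi_t=\Psi_t/\varepsilon_t$. We have $\Psi_0\le\frac32LR^2+2S_0/L$, so $\psi_0\le1$. Dividing Lemma A.2 by $\varepsilon_t$ gives
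$$\Big(1+\frac{\eta_t}2\Big)\psi_{t+1}+\frac{\theta_t}{32}\cdot\frac{\mathbf E\|a^t\|^2}{r_t^2}\le\psi_t+\frac{\eta_t}2.\tag{22}$$
By induction $0\le\psi_t\le1$. Hence $X_T\le\Psi_T\le\varepsilon_T\le\varepsilon$.

**Communication.** The sequence $1/\theta_t$ is nondecreasing. By (22) and summation by parts,
$$\sum_{t<T}\frac{\mathbf E\|a^t\|^2}{r_t^2}\le4T+32\sum_{t<T}\frac{\psi_t-\psi_{t+1}}{\theta_t}\le4T+\frac{32}{\theta_{T-1}}.$$
By Lemma 3.1, all calls of `ModAvg` together take $O\big(H(T+1/\theta_{T-1})\big)$ iterations in expectation. The estimator calls take at most $2\sum_{t<T}b_t$ further iterations.

**The sums.** We have $15/16\le\varepsilon_{t+1}/\varepsilon_t\le1-\theta_t/9$. In particular $T$ is finite and $\varepsilon_T\ge15\varepsilon/16$. Telescoping $\ln(1/\varepsilon_t)$ and $\varepsilon_t^{-s}$ gives
$$\sum_{t<T}\theta_t=O(\Lambda),\qquad\sum_{t<T}\theta_t\varepsilon_t^{-s}=O(\varepsilon^{-s})\quad\text{for }s\in\{\tfrac12,1,2\}.\tag{23}$$

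If $\mu>0$, then $1/\theta_t=2\sqrt\kappa$, and (23) yields
$$T+\frac1{\theta_{T-1}}=O(\sqrt\kappa\,\Lambda),\qquad\sum_{t<T}\frac1{\theta_t}=O(\kappa\Lambda),\qquad\sum_{t<T}\frac1{\theta_t\varepsilon_t}=O\Big(\frac\kappa\varepsilon\Big).$$
If $\mu=0$, then $1/\theta_t\le2+7\sqrt{LR^2/\varepsilon_t}$. By (23), the same three quantities are
$$O\Big(\Lambda+\sqrt{LR^2/\varepsilon}\Big),\qquad O\big(\Lambda+LR^2/\varepsilon\big),\qquad O\big(LR^2/\varepsilon^2\big).$$
Substituting these estimates into the two iteration counts proves (10) and (11). $\blacksquare$

## B Proofs for Section 4

### B.1 A chain function

For $L_0\ge\mu$, an integer $J\ge1$ and $\xi\in\mathbb R^{2J}$, consider
$$F(\xi)=\frac\mu2\|\xi\|^2+L_0\sum_{j=1}^{2J}\ell_j(\xi_{j-1}-\xi_j),\qquad\xi_0=1.\tag{24}$$
Define $\lambda>0$ by $2\cosh\lambda-2=\mu/L_0$, so that $\lambda\le\sqrt{\mu/L_0}\le1$. When $\ell_j(s)=s^2/2$, substitution into the optimality conditions shows that the minimizer is
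$$\xi_j^*=\frac{\cosh\big(\lambda(2J+\frac12-j)\big)}{\cosh\big(\lambda(2J+\frac12)\big)}.$$
It satisfies
$$e^{-\lambda}\xi_{j-1}^*\le\xi_j^*<\xi_{j-1}^*,\qquad\text{and hence}\qquad\sum_{j>J}(\xi_j^*)^2\ge\tfrac12e^{-2\lambda J}\|\xi^*\|^2.\tag{25}$$
We also use $1-\delta\ge e^{-2\delta}$, which holds for $\delta\le1/2$.

### B.2 Proof of Theorem 4.1

We split each gradient among the workers so that the server learns essentially nothing about it until it has heard from all of them.

**Step 1: the compressor.** Let $\mathcal C(u)=u$ with probability $\delta$, and $\mathcal C(u)=0$ otherwise, independently over workers and iterations. This satisfies (3). Draw all these coins in advance.

Divide time into epochs $[t_j,t_{j+1})$, starting from $t_0=0$. Let $N_i$ be the number of consecutive failures of worker $i$ from time $t_j$ on. Let $i_j$ maximize $N_i$, and put $t_{j+1}=t_j+N_{i_j}+1+\tau$. Then nothing that worker $i_j$ learns in epoch $j$ can affect a broadcast of epoch $j$.

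The epoch lengths are independent. Call an epoch *long* if its length is at least $H_0=\tau+\ln(n)/(2\delta)$, and note that $H_0\ge H/4$. Since $\Pr\big(N_i\ge\lfloor\ln(n)/(2\delta)\rfloor\big)\ge1/n$, an epoch is long with probability at least $1-1/e>1/2$.

At most $K/H_0$ long epochs end by time $K$. The expected number of epochs needed to see $\lfloor K/H_0\rfloor+1$ long ones is at most $2(K/H_0+1)$. Set $J=\lceil4(K/H_0+1)\rceil$. By Markov's inequality, with probability at least $1/2$, time $K$ lies in an epoch of index at most $J$. Call such coins *good*.

**Step 2: the function.** In (24) take $\ell_j(s)=\frac12(|s|-2\alpha)_+^2$, and let $\xi^\alpha$ be the minimizer. Strong convexity implies $\xi^\alpha\to\xi^*$ as $\alpha\to0$. By (25), we can fix $\alpha>0$ so that $0<\|\xi^\alpha\|\le2\sqrt{2J}$ and
$$|\xi_j|\le\alpha\ \text{ for all }j>J\quad\Longrightarrow\quad\|\xi-\xi^\alpha\|^2\ge\tfrac14e^{-2\lambda J}\|\xi^\alpha\|^2.\tag{26}$$

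Let $U\in\mathbb R^{d\times2J}$ have uniformly random orthonormal columns $u_1,\dots,u_{2J}$. Let $h(x)$ be the second term of (24), evaluated at $\xi=U^\top x$. Put $B=4\sqrt{2J}$, and fix a smooth cutoff $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$f_U(x)=\frac\mu2\|x\|^2+\vartheta\big(\|x\|/B\big)\,h(x)+c_0L_0\big(\|x\|-B/2\big)_+^2.$$

The function $h$ is convex and $4L_0$-smooth. For $\|x\|\le2B$ we have $h(x)=O(L_0B^2)$ and $\|\nabla h(x)\|=O(L_0B)$. We can therefore choose the absolute constant $c_0$ so that the middle term is $c_0L_0$-smooth. That term is convex on $\|x\|\le B$. The last term is convex and $2c_0L_0$-smooth, and its Hessian is at least $c_0L_0I$ on $\|x\|\ge B$.

Hence $f_U$ is $\mu$-strongly convex. It is $L$-smooth for $L_0=L/(1+3c_0)$, and $L_0\ge\mu$ because $\kappa\ge C$. Its minimizer is $x^*=U\xi^\alpha$, which has norm at most $B/2$.

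Let $f_U^{[j]}$ be obtained by keeping only the first $j$ summands of $h$. It depends on $U$ only through $u_1,\dots,u_j$. Because each $\ell_j$ vanishes on $[-2\alpha,2\alpha]$,
$$\|x\|>2B\ \text{ or }\ \max_{l>j}|\langle u_l,x\rangle|\le\alpha\quad\Longrightarrow\quad\nabla f_U(x)=\nabla f_U^{[j+1]}(x).\tag{27}$$

**Step 3: the estimator.** In iteration $k$, draw independent standard Gaussian vectors $\phi_1,\dots,\phi_n$ with average $\bar\phi$. Set
$$g_{i,k}=\nabla f_U(y_k)+\Gamma\,(B+\|y_k\|)(\phi_i-\bar\phi),\qquad\Gamma=20KnL.$$
Then $g_k=\nabla f_U(y_k)$. Fix good coins and compare three experiments.

1. The first is the true run.
2. In the second, during epoch $j$, the term $\nabla f_U(y_k)$ of $g_{i,k}$ is replaced by $n\nabla f_U(y_k)\mathbf 1\{i=i_j\}$.
3. The third is the second with $f_U^{[j+1]}$ in place of $f_U$ during epoch $j$.

The vector $(\phi_i-\bar\phi)_i$ is a standard Gaussian on the subspace of $n$-tuples with zero sum. The replacement in the second experiment shifts the mean within this subspace, by at most $n\|\nabla f_U(y_k)\|\le nL(B+\|y_k\|)$. Given the past, the laws of one call in the first two experiments are thus within $nL/\Gamma$ in total variation. Over $K$ calls, the two experiments are within $1/20$.

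In the third experiment, only worker $i_j$ receives gradients during epoch $j$. By Step 1, the points $y_k$ of epoch $j$ depend on $U$ only through $u_1,\dots,u_j$. Given these vectors, each $u_l$ with $l>j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big(\|y_k\|\le2B,\ |\langle u_l,y_k\rangle|>\alpha\big)\le\frac{4B^2}{\alpha^2(d-2J)}.$$
Choose $d$ so large that the union of these events, over $k\le K$ and all relevant $l$, has probability at most $1/20$. Outside this union, (27) and induction on $k$ show that the second and third experiments coincide. Moreover, either $\|y_K\|>2B$ or (26) applies to $U^\top y_K$. In both cases
$$\Delta(y_K)\ge\frac\mu2\|y_K-x^*\|^2\ge\frac\mu8e^{-2\lambda J}\|x^*\|^2.$$

In the true run this inequality therefore holds with probability at least $\frac12(1-\frac1{10})\ge\frac14$, averaged over $U$. So it holds with probability at least $\frac14$ for some fixed $U$. Finally, $2\lambda J\le10+32\lambda K/H$ and $\lambda=O(\kappa^{-1/2})$. $\blacksquare$

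### B.3 Proof of Theorem 4.2

**The function.** Put
$$L_0=L/5,\qquad q=\Big\lfloor\frac{\ln(1/\lambda)}{2\delta}\Big\rfloor,\qquad J=\Big\lceil\frac K{q+1}\Big\rceil+\Big\lceil\frac1\lambda\Big\rceil.$$
Arrange the coordinates of $x$ in $2J$ consecutive groups. Group $j$ consists of $q$ auxiliary coordinates followed by the chain coordinate $\xi_j$.

In (24), let $\ell_j$ be the Huber function whose derivative is $s$ clipped to $[-d_j,d_j]$, where $d_j=\xi_{j-1}^*-\xi_j^*\le\lambda\xi_{j-1}^*$. Let $f$ be $F$ plus $\mu/2$ times the squared norm of the auxiliary coordinates. Then $f$ is $L$-smooth and $\mu$-strongly convex. Its minimizer has chain part $\xi^*$ and zero auxiliary part.

**The estimator.** Let $m_j$ have the entries $\sqrt\delta\,(1-\delta)^{-l/2}$, for $l=q,q-1,\dots,1$, on the auxiliary coordinates of group $j$, and zeros elsewhere. Let $\mathbf e_{\xi_j}$ be the basis vector of $\xi_j$. The identity
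$$1+\delta\sum_{i=1}^l(1-\delta)^{-i}=(1-\delta)^{-l}$$
has two consequences. First, $\|m_j\|^2\le(1-\delta)^{-q}\le1/\lambda$. Second, in any tail of $\mathbf e_{\xi_j}\pm m_j$ that starts inside group $j$, the first coordinate carries at least a fraction $\delta$ of the squared norm.

Let $j(x)\ge1$ be the least index such that $\xi_l=0$ for all $l\ge j(x)$. If $j=j(x)\le J$, set
$$g_{1,2}(x)=\nabla f(x)\pm\partial_{\xi_j}f(x)\,m_j.$$
Otherwise set $g_{1,2}(x)=\nabla f(x)$. In the first case $|\partial_{\xi_j}f(x)|\le L_0d_j$, so (25) and $L_0\lambda^2\le\mu$ give
$$\big\|\partial_{\xi_j}f(x)\,m_j\big\|^2\le\frac{L_0\mu(\xi_{j-1}^*)^2}\lambda,\qquad\Delta(x)\ge\frac\mu2\sum_{l=j}^{j-1+\lfloor1/\lambda\rfloor}(\xi_l^*)^2\ge\frac{\mu(\xi_{j-1}^*)^2}{4e^2\lambda}.$$
Together with $\|\nabla f\|^2\le2L\Delta$, this yields $\frac12(\|g_1\|^2+\|g_2\|^2)\le(2L+4e^2L_0)\Delta\le8L\Delta$.

**Progress of a span method.** Let $\mathcal C(u)$ keep the shortest initial segment of $u$ with squared norm at least $\delta\|u\|^2$. This satisfies (3). We claim that for $k\le K$, all messages of the first $k$ iterations are supported on the first $k$ coordinates.

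Assume this for some $k<K$, and let $j\le J$ be the group containing coordinate $k+1$. Every point $x$ queried so far has $j(x)\le j$. Beyond coordinate $k$, each estimator output of worker 1 is thus a multiple of the tail of $\mathbf e_{\xi_j}+m_j$. The same holds for worker 2 with $\mathbf e_{\xi_j}-m_j$. Any vector that a worker may compress has this form too. Its first $k+1$ coordinates therefore carry at least a fraction $\delta$ of its squared norm. This proves the claim for $k+1$.

It follows that $y_K$ has $\xi_j=0$ for all $j>J$. By (25), $\Delta(y_K)\ge\frac\mu4e^{-2\lambda J}\|x^*\|^2$. Finally, $2\lambda J\le6+4\delta\lambda K/\ln(1/\lambda)$ and $\lambda\le\sqrt{5/\kappa}$. $\blacksquare$

## C Special Cases

In both cases below $\sigma_{1,k}=\sigma_{2,k}=0$, $\rho=1$ and $\varepsilon_0=2LR^2$. Assumption 3.1 is in force.

### C.1 Exact and stochastic gradients

**Corollary C.1.** Let the $f_i$ be differentiable. Suppose the workers draw independent unbiased estimates $g_i$ of $\nabla f_i(y)$ with
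$$\frac1n\sum_i\mathbf E\|g_i-\nabla f_i(y)\|^2\le2\widetilde A\,\Delta(y)+\sigma^2.$$
If $\mu>0$, the expected iteration complexity of `Mod-EC` is
$$O\bigg(\Big(H\sqrt\kappa+\frac{\widetilde A}{n\mu}\Big)\ln\frac{2LR^2}\varepsilon+\frac{\sigma^2}{n\mu\varepsilon}\bigg).$$
If $\mu=0$, it is
$$O\bigg(H\sqrt{\frac{LR^2}\varepsilon}+\frac{\widetilde AR^2}{n\varepsilon}+\frac{\sigma^2R^2}{n\varepsilon^2}\bigg).$$

*Proof.* By independence, (6) holds with $A'=\widetilde A/n$, $D_1'=\sigma^2/n$ and all other coefficients zero. Apply Theorem 3.1, noting that $\Lambda=O(\sqrt{LR^2/\varepsilon})$. $\blacksquare$

In contrast to the bounds of [1, 4, 9], no term contains both $\sigma$ and $\delta$.

### C.2 Finite sums

Let the $f_{ij}$ in (2) be convex and $L_{\max}$-smooth. Since $D_{f_{ij}}\le nmD_f$, we may assume $L_{\max}\le nmL$. Each worker draws $j\in\{1,\dots,m\}$ uniformly and independently, and returns
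$$g_i=\nabla f_{ij}(y)-\nabla f_{ij}(w)+\nabla f_i(w).$$
We charge $m$ iterations for each computation of $\nabla f_i(w)$. An iteration then costs $O(1)$ component gradients per worker.

**Corollary C.2.** Take $\beta=\sqrt{L_{\max}/(nmL)}$. If $\mu>0$, the expected iteration complexity of `Mod-EC` is
$$O\bigg(\Big(m+\sqrt{\frac{mL_{\max}}{n\mu}}+H\sqrt\kappa\Big)\ln\frac{2LR^2}\varepsilon\bigg).$$
If $\mu=0$, it is
$$O\bigg(m\ln\frac{2LR^2}\varepsilon+\sqrt{\frac{mL_{\max}R^2}{n\varepsilon}}+H\sqrt{\frac{LR^2}\varepsilon}\bigg).$$

*Proof.* Convexity and smoothness give $\|\nabla f_{ij}(y)-\nabla f_{ij}(w)\|^2\le2L_{\max}D_{f_{ij}}(w,y)$. By independence, (6) holds with $\mathcal L=L_{\max}/n$ and $\mathcal A=\mathcal D=0$. By (23), computing the reference gradients takes
$$m\Big(1+\sum_{t<T}p_t\Big)=O(m\Lambda+m\beta T)$$
iterations in expectation. The chosen $\beta$ satisfies $m\beta=\mathcal L/(\beta L)=\sqrt{mL_{\max}/(nL)}$. Adding this cost to (10) or (11), with the bounds on $T$ from Section A.3, proves the claim. $\blacksquare$

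For $\mu>0$, the first two terms are the gradient complexity of Katyusha [21] on $nm$ components, divided by $n$. Compression and delay add only the third term, which depends on the smoothness of $f$ alone.
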